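# The Communication Cost of Optimal Estimation in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many bits $m$ machines, each holding $n$ observations from a $d$-dimensional Gaussian graphical model, must exchange to estimate the concentration matrix with spectral norm error $\varepsilon$. Sparsity is measured by the spectral norm $\rho$ of the sparsity pattern. When the machines are numerous, we give matching lower bounds and polynomial-time protocols in three settings. In units of $d/\varepsilon^2$, the cost without interaction is $\rho^2\min(1,d/n)$. With interaction, it is $\min(\rho^2,\rho d/n)$ as long as the pooled sample size is below a small multiple of $d/\varepsilon^2$. With interaction and abundant data, it falls to $\min(\rho^2,\rho\sqrt{d/n},\rho d/n)$. The first two formulas are sharp up to logarithms, and the third up to a factor $d^{o(1)}$. In particular, the centralized rate costs $\min(nd,d^2/\rho)$ bits per machine. Both interaction and surplus data can therefore reduce communication by polynomial factors, which answers a question of Sun, Tan, Liu and Zhang.

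**Keywords**: Communication complexity, Distributed estimation, Gaussian graphical model, Sparsity pattern, Spectral norm.

## 1 Introduction

Let $X\sim\mathcal N(0,\Sigma)$ be a $d$-dimensional random vector. The zeros of the concentration matrix $\Theta=\Sigma^{-1}$ encode the conditional independence graph of $X$. We consider estimating $\Theta$ in spectral norm when the $N=mn$ observations are divided among $m$ machines.

The centralized problem is well understood. Cai et al. (2011) proposed the CLIME estimator, and Cai et al. (2016) found the minimax rate under a bound on the degree. Sun et al. (2017) analyzed a sequence of reweighted graphical lasso programs, and bounded its error through the spectral norm of the sparsity pattern of $\Theta$. This quantity lies between the square root of the maximum degree and the maximum degree plus one, so it accommodates graphs with hubs. They closed by asking whether distributed systems face fundamental tradeoffs among statistical efficiency, communication and algorithmic complexity.

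Communication lower bounds have mostly been developed for vector parameters (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). Braverman et al. (2016) showed that estimating a sparse mean at the centralized rate requires communication proportional to the ambient dimension. Acharya et al. (2022) showed that interaction can help for structured means. For matrices, Arroyo and Hou (2016) gave a one-round estimator of $\Theta$, Tan and Han (2026) treated Frobenius loss when the variables are split between two machines, and Garg et al. (2026) proved memory bounds for sparse principal components. The closest lower bound is due to Dagan and Shamir (2018): when $n\gtrsim d^6$, locating one Gaussian correlation of size $x$ takes about $d^2/(nx^2)$ bits.

These results suggest that each machine must send either its data or its sample covariance matrix. We show that, in spectral norm, this is correct only for protocols without interaction or for small local samples. Write $r=d/n$ and let $\rho$ bound the norm of the sparsity pattern. Under the assumptions of Section 3, the optimal number of bits is as follows.

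| Protocols | Pooled sample size | Bits, in units of $d/\varepsilon^2$ | Sharp up to |
|---|---|---|---|
| One-shot | $N\varepsilon^2\gtrsim\rho^2\log d$ | $\rho^2\min(1,r)$ | logarithms |
| Interactive | $\rho^2\log d\lesssim N\varepsilon^2\le c_0d$ | $\min(\rho^2,\rho r)$ | logarithms |
| Interactive | $N\varepsilon^2\ge\rho^2d^3$ | $\min(\rho^2,\rho\sqrt r,\rho r)$ | $d^{o(1)}$ |

The three costs are distinct when $1\ll r\ll\rho$. The second row includes the smallest sample size at which accuracy $\varepsilon$ is attainable, up to a logarithm. A statistically efficient protocol must therefore communicate polynomially more than one that has data to spare.

The protocols exploit the fact that independent, centered entrywise errors are small in spectral norm. They build on entrywise sparsification (Achlioptas and McSherry, 2007), multilevel Monte Carlo (Giles, 2008) and recursive row sampling (Cohen et al., 2015). The hardest lower bound is the one in the second row. Its proof must use the limit on $N$, since the bound is false for large $N$. We combine the row-wise construction of Cai and Zhou (2012) with moment matching (Lepski et al., 1999) and an expansion of the likelihood of an interactive transcript. The sample size controls the linear term of this expansion, and the bit budget controls the rest.

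Section 2 describes the model and a three-round protocol. Section 3 contains the first two rows of the table, and Section 4 the third. Section 5 lists what remains open. All proofs are in the supplementary material.

**Notation**: For a vector, $|v|$ is the Euclidean norm. For a matrix, $\|A\|_2$, $\|A\|_{\rm F}$ and $\|A\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms, and $|A|$ is the matrix of absolute values. Constants $c,C$ may change between lines. We write $f\approx g$ if $f/g$ lies between $\log^{-C}d$ and $\log^Cd$. We put $w=\lceil C_w\log d\rceil$ for a large constant $C_w$. A quantity is *negligible* if it is $O(d^{-C})$ with an exponent that can be made arbitrarily large by increasing $C_w$. An event holds *with high probability* if its complement has negligible probability.

## 2 A Multilevel Sampling Protocol

Let $M(\Theta)=(1\{\Theta_{ij}\ne0\})_{i,j}$ be the sparsity pattern, and define

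$$\mathcal U(\rho)=\{\Theta:\ \kappa^{-1}I\preceq\Theta\preceq\kappa I,\ \|M(\Theta)\|_2\le\rho\}.$$

This class contains every model satisfying the eigenvalue bounds whose maximum degree is at most $\rho-1$.

Each machine holds $n$ independent draws from $\mathcal N(0,\Theta^{-1})$. The machines share randomness and write bits on a public blackboard. The blackboard and the randomness determine the next speaker, whose bit may also depend on its own data. They also determine the output $\widehat\Theta$. A protocol is *one-shot* if each machine sends one message that depends only on its data and the randomness, with a length determined by the randomness.

Let $B^*$ be the smallest $B$ for which some protocol, always using at most $B$ bits, satisfies

$$\inf_{\Theta\in\mathcal U(\rho)}\mathbb P\big(\|\widehat\Theta-\Theta\|_2\le\varepsilon\big)\ge0.9 .$$

Let $B_1^*$ be the same quantity for one-shot protocols.

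A *batch of resolution $x$* is a set of $\lceil w/(nx^2)\rceil$ machines. To *ship* a batch, each of its machines sends its data or its sample covariance matrix, whichever is smaller. Given a pilot estimator $\widetilde\Theta$ and the sample covariance $\widehat\Sigma$ of a new batch of resolution $x$, define

$$W=\widetilde\Theta+\widetilde\Theta^{\rm T}-\widetilde\Theta^{\rm T}\widehat\Sigma\widetilde\Theta,\qquad T(x)_{ij}={\rm sign}(W_{ij})(|W_{ij}|-x)_+ . \tag{2.1}$$

The matrix $W$ is the debiased estimator of Janková and van de Geer (2015).

Put $\zeta=\varepsilon/\sqrt\rho$ and $x_s=2^s\varepsilon/(8\rho)$, and let $\bar s$ be the first index with $x_{\bar s}\ge\zeta$. Fix nested batches of resolutions $x_0,\dots,x_{\bar s}$, and write $T^{(s)}=T(x_s)$. To *read* a pair $(i,j)$ at level $s$, every machine in batch $s$ sends its contribution to $W_{ij}$. This reveals $T^{(s')}_{ij}$ for all $s'\ge s$.

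**Algorithm 1** Multilevel sampling.

**Step 1**: Ship a separate batch of resolution $\zeta$, with sample covariance $\widehat\Sigma_0$. Let the $j$th column of $\widetilde\Theta$ minimize $\|\beta\|_1$ subject to $\|\widehat\Sigma_0\beta-e_j\|_\infty\le\zeta$.

**Step 2**: Read each pair $i\le j$ at level $0$, independently with probability $w/\rho$. Let $K_i$ count the pairs read that contain $i$ and have a nonzero entry in some $T^{(s)}$. Set $\widehat D_i=\rho+2\rho K_i/w$.

**Step 3**: Read all pairs at level $\bar s$. For each $s<\bar s$, read $(i,j)$ at level $s$ independently with probability
$$q^{(s)}_{ij}=\min\{1,\ w^4(\widehat D_i+\widehat D_j)x_s^2/\varepsilon^2\},$$
and let $\chi^{(s)}_{ij}$ indicate that it was selected. Output the symmetric matrix
$$\widehat\Theta_{ij}=T^{(\bar s)}_{ij}+\sum_{s<\bar s}\frac{\chi^{(s)}_{ij}}{q^{(s)}_{ij}}\big(T^{(s)}_{ij}-T^{(s+1)}_{ij}\big).$$

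The output is a conditionally unbiased estimate of $T^{(0)}$. However, only about a $1/\rho$ fraction of the entries of $T^{(0)}$ is ever computed.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 3.1** (Scaling)**.** The constants $\kappa\ge2$ and $a_0>0$ are fixed, $d$ is sufficiently large, $N\le d^{a_0}$, and $\log^3d\le\rho\le\sqrt d$.

All other constants may depend on $\kappa$ and $a_0$. The local sample size may be smaller or larger than $d$, and $n=1$ is allowed.

**Assumption 3.2** (Target Accuracy)**.** Let $\nu=N\varepsilon^2/\rho^2$. For a sufficiently large constant $C_0$,
$$\nu\ge C_0\log d\qquad\text{and}\qquad (n+\rho^4)\,\varepsilon^2\min(\nu,d^3)\le\log^{-C_0}d .$$

The first condition makes the problem statistically feasible. It is necessary up to the logarithm; see the end of Appendix C.2. The second makes $\varepsilon$ smaller than the noise level of one machine, so that many machines must cooperate. It also controls second-order terms in the proofs.

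### 3.2 Main Theory

We begin with the benchmark for protocols without interaction.

**Proposition 3.3** (One-shot Protocols)**.** Under Assumptions 3.1 and 3.2,
$$B_1^*\approx\frac{d}{\varepsilon^2}\,\rho^2\min(1,r).$$

*Proof of Proposition 3.3.* See Appendices A and C.2. □

**Theorem 3.4** (Interactive Protocols with Scarce Data)**.** Under Assumptions 3.1 and 3.2, there is a polynomial-time protocol with at most three rounds that attains accuracy $\varepsilon$ using
$$\frac d{\varepsilon^2}\min(\rho^2,\rho r)\log^Cd$$
bits. If also $N\varepsilon^2\le c_0d$ for a small constant $c_0>0$, then
$$B^*\approx\frac d{\varepsilon^2}\min(\rho^2,\rho r).$$
The lower bound allows any number of rounds, and it holds on the subclass of graphs with maximum degree at most $\rho-1$.

*Proof of Theorem 3.4.* See Appendices A, C.3 and C.4. □

The inverse sample covariance matrix reaches accuracy $\varepsilon$ when $N$ is of order $d/\varepsilon^2$. The extra condition in Theorem 3.4 thus describes the sample sizes at which sparsity is statistically needed. Substituting the centralized rate for $\varepsilon$ gives the following consequence.

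**Corollary 3.5** (Cost of the Centralized Rate)**.** Let $\varepsilon^2=C_0\rho^2\log d/N$. Suppose that Assumption 3.1 holds and that, for a large constant $C$, we have $m\ge\rho^2\log^Cd$, $N\ge\rho^6\log^Cd$ and $d\ge C\rho^2\log d$. Then
$$B^*\approx m\min(nd,\ d^2/\rho),\qquad B_1^*\approx m\min(nd,\ d^2).$$

When $n\le d/\rho$, no protocol improves on shipping the raw data by more than logarithmic factors. Beyond this point, the cost per machine stays at $d^2/\rho$.

## 4 Extension to Abundant Data

Shipping a coarse batch reveals the large entries of $\Theta$. The remaining error $E$ has entries too small to be seen cheaply, but $\||E|\|_2$ is controlled. With many machines, we can measure aggregates of these entries precisely. We first study this task in an abstract model.

**Definition 4.1** (Query)**.** A query to a matrix $E$ consists of a row set $\mathcal I$, an orthogonal projector $P$ and a tolerance $\sigma$. It returns numbers $Y_{ij}$ with
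$$|Y_{ij}-(EP)_{ij}|\le\sigma\sqrt{P_{jj}}\qquad\text{for all } i\in\mathcal I\text{ and all } j .$$
Its price is $|\mathcal I|\,{\rm rank}(P)/\sigma^2$. Queries to $E^{\rm T}$ are also allowed. The errors may depend arbitrarily on the past.

The next algorithm constructs a decreasing chain of subspaces. On each subspace, a Dantzig selector (Candès and Tao, 2007) makes the error small in Frobenius norm. A recursive call on a sample of rows then locates the few directions in which the error is still large.

Let $K=\lceil\sqrt{\log d/\log\log d}\rceil$ and $L=d^{1/K}$.

**Algorithm 2** ${\rm Sense}(E,R,\varepsilon)$, for an $a\times b$ matrix with $\||E|\|_2\le R$.

**Step 0**: Transpose if necessary so that $a\ge b$. If $R\le\varepsilon$, return $0$. If $a\le Lw$, query all rows with $P=I$ and $\sigma=\varepsilon/a$, and return the answer. Otherwise put $\eta=\varepsilon/(w^2\sqrt L)$.

**Step 1**: Query all rows with $P=I$ and $\sigma_0=\eta^2/(128wLR)$. Soft-threshold the answer at $\sigma_0$ to get $E_0$, and put $E'=E-E_0$.

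**Step 2**: Draw $w$ independent uniform vectors $g\in\{\pm1\}^b$. Query with $P=gg^{\rm T}/b$ and $\sigma=\eta/(8\sqrt b)$ to learn each $(E'g)_i$ within $\eta/8$. Flag row $i$ if one of its answers exceeds $\eta/4$ in absolute value. Estimate the flagged rows of $E'$ recursively with parameters $(R,\varepsilon/2)$. Let $F$ consist of the other rows of $E'$.

**Step 3**: Set $P_0=I$. While $k_t={\rm rank}(P_t)>0$, do the following.

- (a) Query all rows of $F$ with $P_t$ and $\sigma=\eta^2\sqrt{k_t/a}/(4R)$. Among the matrices $U$ for which the answer would be valid, minimize $\sum_{ij}|U_{ij}|\sqrt{(P_t)_{jj}}$. Obtain $F_t$ by projecting each row of $UP_t$ onto the ball of radius $\eta$.
- (b) Form a row set $J$ by keeping each row independently with probability $1/(2L)$. Compute $G_t={\rm Sense}(F_J,R/\sqrt L,\eta)$.
- (c) Let $P_{t+1}$ project onto the right singular vectors of $G_tP_t-(F_t)_J$ whose singular values exceed $3\eta$.

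**Step 4**: Estimate $F$ by $\sum_tF_t(P_t-P_{t+1})$. Restore the flagged rows and add $E_0$.

**Proposition 4.2** (Adaptive Sensing in Spectral Norm)**.** Let $E\in\mathbb R^{d\times d}$ satisfy $\||E|\|_2\le R$. With high probability, Algorithm 2 has spectral norm error at most $\varepsilon$ and total price at most
$$\Phi\,\frac{d^2R^2}{\varepsilon^4},\qquad\text{where }\ \Phi=\exp\big(C\sqrt{\log d\,\log\log d}\big).$$

*Proof of Proposition 4.2.* See Appendix B.1. □

Shipping raw data at resolution $x$ costs about $d/x^2$ bits and leaves $R=2\rho x$. The queries then cost about $d^2\rho^2x^2/(n\varepsilon^4)$ bits. Balancing the two terms turns out to be optimal.

**Theorem 4.3** (Interactive Protocols with Abundant Data)**.** Suppose that Assumptions 3.1 and 3.2 hold and that $\nu\ge d^3$. Then
$$\frac{c}{\log d}\ \le\ \frac{B^*}{(d/\varepsilon^2)\min(\rho^2,\ \rho\sqrt r,\ \rho r)}\ \le\ \exp\big(C\sqrt{\log d\,\log\log d}\big).$$
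The upper bound is attained in polynomial time. The lower bound does not require $\nu\ge d^3$.

*Proof of Theorem 4.3.* See Appendices B.2 and C.3. □

For example, take $\rho=d^{0.4}$, $n=d^{0.8}$ and $\varepsilon=d^{-3}$. Up to factors $d^{o(1)}$, one-shot protocols need $d^{1.8}/\varepsilon^2$ bits. Interactive protocols need $d^{1.6}/\varepsilon^2$ bits at the optimal sample size, and $d^{1.5}/\varepsilon^2$ bits with abundant data.

## 5 Conclusion and Discussions

The communication cost of spectral norm estimation depends polynomially on whether interaction is allowed and on whether data are scarce. The second effect already occurs for graphs of maximum degree below $\rho$, because the lower bound of Theorem 3.4 and the upper bound of Theorem 4.3 both apply to them.

Several questions remain. We do not locate the transition inside the window $c_0d<N\varepsilon^2<\rho^2d^3$. Assumption 3.2 excludes systems with few machines, and with abundant data it requires $\varepsilon$ to be polynomially small. The lower bounds in Proposition 3.3 and Theorem 4.3 use hubs, so we do not claim them under a degree bound. Finally, we do not know whether $\Phi$ can be replaced by a power of $\log d$.

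# Supplementary Material

Appendix A analyzes Algorithm 1, and Appendix B analyzes Algorithm 2. Appendix C proves the lower bounds. Appendix D states the concentration inequalities used throughout. The constant $C_w$ is chosen first, then $C_0$, and finally $d$ is taken large.

## A Upper Bounds with Few Rounds

Every transmitted number is truncated to $[-d^C,d^C]$ and rounded to a multiple of $d^{-C}$, which takes $O(w)$ bits. All our tolerances are at least a fixed inverse power of $d$. The resulting errors are therefore, with high probability, an arbitrarily small fraction of those tolerances. Budgets are enforced by aborting the protocol when they are exceeded.

### A.1 Proofs of the Upper Bounds in Proposition 3.3 and Theorem 3.4

For $x\le2\varepsilon$ we have $nx^2\le w$. Hence shipping a batch of resolution $x$ costs at most
$$Cw^2d\min(1,r)/x^2 \tag{A.1}$$
bits, and reading one pair from it costs at most $Cw^2/(nx^2)$ bits. The batches of Algorithm 1 contain $O(w\rho^2/\varepsilon^2)$ observations, which is at most $N$.

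Ship the pilot batch and the batch of resolution $x_0$, and output $T^{(0)}$. By Lemma A.1, the error is at most $2\rho x_0=\varepsilon/4$. By (A.1), this proves the upper bound in Proposition 3.3, and also the term $\rho^2$ in Theorem 3.4. It remains to show that Algorithm 1 succeeds with $Cw^7\rho dr/\varepsilon^2$ bits.

Condition on data for which Lemma A.1 holds at all levels. Let $D_i$ be the number of entries of row $i$ in the union of the supports of the $T^{(s)}$. This union lies in the support of $M=M(\Theta)$, so $\sum_iD_i\le\mathbf 1^{\rm T}M\mathbf 1\le\rho d$. The Chernoff bound gives $D_i\le\widehat D_i\le4D_i+5\rho$ for all $i$, with high probability. Thus $\sum_i\widehat D_i\le9\rho d$.

Condition also on Step 2. Then $\widehat\Theta-T^{(0)}$ is a sum of independent centered symmetric matrices, one for each $(s,i,j)$ with $q_{ij}^{(s)}<1$. Since $|T^{(s)}_{ij}-T^{(s+1)}_{ij}|\le6x_s$, each summand has norm at most
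$$\frac{6x_s}{q^{(s)}_{ij}}\le\frac{3\varepsilon^2}{w^4\rho x_0}=\frac{24\varepsilon}{w^4}.$$
The sum of their expected squares is diagonal. Its $i$th entry is at most $36\bar sD_i\varepsilon^2/(w^4\widehat D_i)\le36\varepsilon^2/w^3$. Lemma D.3 gives $\|\widehat\Theta-T^{(0)}\|_2\le\varepsilon/2$ with high probability.

Step 1 costs at most $Cw^2\rho dr/\varepsilon^2$ bits. The expected cost of Steps 2 and 3 is at most
$$\frac{Cw^2}{n}\Big(\frac{wd^2}{\rho x_0^2}+\frac{d^2}{x_{\bar s}^2}+\sum_{s<\bar s}\sum_{i,j}\frac{q^{(s)}_{ij}}{x_s^2}\Big)\le\frac{Cw^7\rho d^2}{n\varepsilon^2}.$$
By Markov's inequality, aborting at one hundred times this value adds at most $0.01$ to the failure probability. □

### A.2 A Technical Lemma

**Lemma A.1.** For each $x\in[x_0,2\zeta]$, with high probability, $|T(x)-\Theta|\le2xM(\Theta)$ entrywise. Consequently,
$$\|T(x)-\Theta\|_2\le\||T(x)-\Theta|\|_2\le2\rho x .$$

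*Proof of Lemma A.1.* By Lemma D.1, both $\|\widehat\Sigma_0-\Sigma\|_{\max}$ and $\|(\widehat\Sigma_0-\Sigma)\Theta\|_{\max}$ are at most $\zeta$ with high probability. Each column of $\Theta$ is then feasible in Step 1. It has at most $|Me_j|^2\le\rho^2$ nonzero entries. Hence $v=(\widetilde\Theta-\Theta)e_j$ satisfies $\|v\|_1\le2\rho|v|$, and
$$\kappa^{-1}|v|^2\le v^{\rm T}\Sigma v\le2\zeta\|v\|_1+\zeta\|v\|_1^2\le4\zeta\rho|v|+4\zeta\rho^2|v|^2 .$$
Assumption 3.2 gives $\varepsilon\rho^2=o(1)$, so $|v|\le8\kappa\rho\zeta$.

Given the pilot, $W$ has mean $\Theta-(\widetilde\Theta-\Theta)^{\rm T}\Sigma(\widetilde\Theta-\Theta)$. Its entrywise bias is at most $C\rho\varepsilon^2=o(x_0)$. A second use of Lemma D.1 gives $\|W-\Theta\|_{\max}\le x$. Soft-thresholding yields the entrywise claim. The norm bounds follow from entrywise domination, as in Lemma E.6 of Sun et al. (2017). □

## B Upper Bound with Abundant Data

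### B.1 Proof of Proposition 4.2

Every matrix in the recursion is a submatrix of $E$ or $E^{\rm T}$ minus a known matrix, so all the queries can be made. We will see that there are $d^{o(1)}$ calls. We may therefore take a union bound over the high-probability events below. We prove correctness by induction on the size of the matrix. The cases in Step 0 are immediate.

*Flagged rows.* Soft-thresholding gives $|E'_{ij}|\le\min(|E_{ij}|,2\sigma_0)$. Thus $\||E'|\|_2\le R$, and
$$\|E'\|_{\rm F}^2\le2\sigma_0\sum_{ij}|E_{ij}|\le2\sigma_0Ra .$$
For a fixed vector $v$, the Paley–Zygmund inequality gives $\mathbb P(|\langle v,g\rangle|\ge|v|/2)\ge3/16$. Hoeffding's inequality gives $|\langle v,g\rangle|\le\sqrt w|v|$ with high probability. Hence every row of norm above $\eta$ is flagged, and every flagged row has norm at least $\eta/(8\sqrt w)$. At most $128w\sigma_0Ra/\eta^2=a/L$ rows are flagged. By induction, they are estimated within $\varepsilon/2$.

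*Frobenius error.* Write $\|U\|_{(t)}=\sum_{ij}|U_{ij}|\sqrt{(P_t)_{jj}}$. Since $F$ is feasible in Step 3(a), we have $\|U\|_{(t)}\le\|F\|_{(t)}\le R\sqrt{ak_t}$. Therefore
$$\|(F-U)P_t\|_{\rm F}^2=\langle F-U,(F-U)P_t\rangle\le2\sigma\|F-U\|_{(t)}\le4\sigma R\sqrt{ak_t}=k_t\eta^2 .$$
The rows of $FP_t$ lie in the ball of radius $\eta$, so the projection does not increase this error. Thus $D_t=FP_t-F_t$ satisfies $D_t=D_tP_t$ and $\|D_t\|_{\rm F}^2\le k_t\eta^2$. Its rows have norm at most $2\eta$.

*The next subspace.* The set $J$ is drawn after $D_t$ is determined. Since $a>Lw$, we have $|J|\le a/L$ with high probability. Lemma D.4, applied to $|F|$ and to $D_t$, gives
$$\||F_J|\|_2^2\le\frac{3R^2}{4L}+\frac{w\eta^2}2\le\frac{R^2}L,\qquad D_t^{\rm T}D_t\preceq4L(D_t)_J^{\rm T}(D_t)_J+8Lw\eta^2I. \tag{B.1}$$
The first bound validates the recursive call. Hence $G_tP_t-(F_t)_J$ is within $\eta$ of $(D_t)_J$ in spectral norm.

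It follows that $(D_t)_J$ has at least $k_{t+1}$ singular values above $2\eta$, and so $k_{t+1}\le k_t/4$. The loop therefore ends in fewer than $w$ iterations. Moreover, the range of $P_{t+1}$ lies in that of $P_t$, and $\|(D_t)_J(I-P_{t+1})\|_2\le4\eta$. The second bound in (B.1) now gives $\|D_t(I-P_{t+1})\|_2\le3\sqrt{Lw}\,\eta$. Since $\sum_t(P_t-P_{t+1})=I$,
$$\Big\|F-\sum_tF_t(P_t-P_{t+1})\Big\|_2=\Big\|\sum_tD_t(I-P_{t+1})\Big\|_2\le3w\sqrt{Lw}\,\eta\le\varepsilon/2 .$$
Together with the flagged rows, the error is at most $\varepsilon$.

*Price.* A call makes queries only if $R>\varepsilon$. Summing their prices shows that one call, excluding its descendants, pays at most $CL^4w^{10}a^2R^2/\varepsilon^4$.

Each call has at most $w$ children. Passing to a child divides the longer side by at least $L$, and multiplies $R^2/\varepsilon^4$ by at most $Lw^8$. At depth $j$, both sides are therefore at most $dL^{-\lfloor j/2\rfloor}$, so the depth is at most $2K$. At depth $j$, the quantity $a^2R^2/\varepsilon^4$ is at most $Lw^{8j}$ times its initial value. The total price is at most $L^5w^{CK}d^2R^2/\varepsilon^4$, and $L^5w^{CK}\le\Phi$. □

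### B.2 Proof of the Upper Bound in Theorem 4.3

Theorem 3.4 covers $r\le1$ and $r\ge\rho^2$. For $1<r<\rho^2$, put $x^2=\varepsilon^2/(\rho\sqrt r)$, so that $x\in[x_0,\zeta]$. Ship the pilot batch and a batch of resolution $x$. This costs $Cw^2d\rho\sqrt r/\varepsilon^2$ bits and produces $T=T(x)$. By Lemma A.1, $E=\Theta-T$ satisfies $\||E|\|_2\le R=2\rho x$.

Run Algorithm 2 on $E$. Its total price is at most
$$Q=4\Phi d^2\rho/(\sqrt r\,\varepsilon^2),$$
and each tolerance it uses lies in $[Q^{-1/2},\varepsilon]$.

To answer a query, write $P=VV^{\rm T}$ with $V$ orthonormal, and take a fresh batch of resolution $\sigma$. Each machine $k$ in the batch sends the rows in $\mathcal I$ of $(T-T\widehat\Sigma_kT)V$, where $\widehat\Sigma_k$ is its sample covariance. Average these matrices and multiply by $V^{\rm T}$.

We have $T-T\Sigma T=E-E\Sigma E$ and $|Pe_j|=\sqrt{P_{jj}}$. The bias in entry $(i,j)$ is therefore at most $\kappa R^2\sqrt{P_{jj}}$. Assumption 3.2 with $\nu\ge d^3$ gives $\varepsilon\le\rho^{-2}d^{-3/2}$, so $R^2\le4\rho\varepsilon^2=o(Q^{-1/2})$. Since $\|T\|_2\le2\kappa$, Lemma D.1 bounds the random error by $\sigma\sqrt{P_{jj}}/2$ with high probability. Rounding errors also carry the factor $|V^{\rm T}e_j|=\sqrt{P_{jj}}$. The answer is thus valid.

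All queries together use at most $CwQ\le N/2$ observations. They cost at most $Cw^2Q/n=Cw^2\Phi\, d\rho\sqrt r/\varepsilon^2$ bits. The computation consists of polynomially many linear programs and singular value decompositions. □

## C Lower Bounds

### C.1 Setup

Consider a successful protocol with at most $B$ bits. We may assume $1\le B\le\rho^2dr/\varepsilon^2$, since a larger $B$ satisfies all three lower bounds. At most $B$ machines speak, and the machines are independent and identically distributed. Relabeling them in order of first appearance lets us assume $m\le B$. After this reduction, $N\varepsilon^2/\rho^2\le\min(\nu,d^2)$, so Assumption 3.2 gives
$$(n+\rho)\varepsilon^2\le\log^{-C_0}d,\qquad N(n+\rho)\varepsilon^4/\rho^2\le\log^{-C_0}d. \tag{C.1}$$
Each proof uses only the success probability averaged over a prior. We may therefore fix the shared randomness.

Let $p=\lfloor d/2\rfloor$ and $h_0=\lceil pw^2/\rho^2\rceil$, so that $w\le h_0\le p$. For $h_0\le h\le p$ and $A\in\mathbb R^{p\times h}$ with $\|A\|_2\le1/2$, let $\mathbb P_A$ be the model with
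$$\Theta(A)=\begin{pmatrix}I_p&-A\\-A^{\rm T}&I_h\end{pmatrix}\oplus I_{d-p-h}.$$
The first two blocks of the data at machine $k$ are $Y^k\in\mathbb R^{n\times p}$ and $Z^k\in\mathbb R^{n\times h}$. They satisfy $Y^k=Z^kA^{\rm T}+\xi^k$, where $\xi^k$ is standard Gaussian and independent of $Z^k$. The rows of $Z^k$ have covariance $(I-A^{\rm T}A)^{-1}\preceq2I$. Subscripts on $Y^k,Z^k,\xi^k$ denote columns, $A_i$ is row $i$ of $A$, and $e_{ij}$ is a matrix unit.

Let $\mathcal F_t$ be generated by $Z=(Z^k)_k$ and the first $t$ bits. Put $\mathcal F=\mathcal F_B$ and $\mu^k=\mathbb E_A[\xi^k\mid\mathcal F]$. The inputs consistent with a partial transcript form a product set. Given $\mathcal F_t$, the machines are therefore independent, and the conditional law of each is its own law given $Z$, restricted to its factor of that set. Only the speaker's conditional law changes at each step. We call this the *rectangle property*.

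Two of the priors use a random mask. Put $\pi=(\rho-1)/(2\sqrt{ph})\le1/2$. Call $\Gamma\in\{0,1\}^{p\times h}$ *admissible* if its row sums are at most $2\pi h$ and its column sums are at most $2\pi p$. Then $\|\Gamma\|_2\le\rho-1$, so $\Theta(A)\in\mathcal U(\rho)$ whenever $A$ is supported on $\Gamma$.

Draw $\Gamma$ with independent Bernoulli$(\pi)$ entries, conditioned on admissibility. Since $\pi h\ge w/3$, the conditioning event has high probability. Deleting a one preserves admissibility, so for every function $f$,
$$\mathbb E[\Gamma_{ij}f(\Gamma-e_{ij})]=\mathbb E[c_{ij}f(\Gamma)],\qquad c_{ij}=\frac{\pi}{1-\pi}1\{\Gamma_{ij}=0,\ \Gamma+e_{ij}\text{ admissible}\}\le2\pi . \tag{C.2}$$

Finally, for a signal size $x$, let $g^k_{ij}$ be $x\langle\xi^k_i,Z^k_j\rangle$ clipped to $[-1/(2w),1/(2w)]$. By symmetry, it has mean zero given $Z$. Define
$$S_{ij}=\sum_k\mathbb E_A[g_{ij}^k\mid\mathcal F],\qquad V_{ij}=\sum_k\big(\mathbb E_A[g^k_{ij}\mid\mathcal F]\big)^2 .$$
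We always have $x\le Cw\varepsilon$, and hence $x\sqrt n\le w^{-2}$ by (C.1). Clipping therefore changes $x\langle\xi^k_i,Z^k_j\rangle$ by a negligible amount in $L^2$.

### C.2 Proof of the Lower Bound in Proposition 3.3

Take $h=p$, $q=\lfloor\rho^2/4\rfloor$ and $x^2q=16\varepsilon^2$. Let $H$ have a single nonzero column, chosen uniformly. That column has $q$ uniformly placed entries $\pm x$ with independent signs. The graph is a star, and $\Theta(H)\in\mathcal U(\rho)$.

Two such matrices within distance $2\varepsilon$ have the same nonzero column and differ in at most $q/4$ entries. By Hoeffding's inequality for the signs, every ball of radius $\varepsilon$ has prior mass at most $e^{-q/8}$. Fano's inequality shows that the transcript $\Pi$ satisfies $I(H;\Pi)\ge cq$.

Given $H$, the messages $\Pi_k$ are independent. Let $\ell_H^k$ be the likelihood ratio of the data of machine $k$ under $\mathbb P_H$ relative to $\mathbb P_0$. Bounding relative entropy by $\chi^2$-divergence, and then using Lemma C.2 and Jensen's inequality, we obtain
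$$I(H;\Pi)\le\sum_k\mathbb E_H\mathbb E_0\big(\mathbb E_0[\ell^k_H-1\mid\Pi_k]\big)^2\le2\sum_k\mathbb E_H\mathbb E_0\langle H,(\mu^k)^{\rm T}Z^k\rangle^2+Cmn^2\varepsilon^4 .$$
Here $\mathbb E_H$ averages over the prior, and $\mu^k$ is computed under $\mathbb P_0$. The last term is $o(q)$ by (C.1).

For any fixed $G$, we have $\mathbb E_H\langle H,G\rangle^2=16\varepsilon^2\|G\|_{\rm F}^2/p^2$. Lemma C.1 now gives $q\le C\varepsilon^2(n+p)B/p^2$, which is the claim. □

For an arbitrary estimator, the same prior and the bound $I(H;\text{data})\le CN\varepsilon^2$ show that $N\varepsilon^2\ge c\rho^2$ is necessary.

### C.3 Proof of the Lower Bound in Theorem 4.3

Let $A=x\Gamma$ with $x^2=16\varepsilon^2/(\pi p)\le C\varepsilon^2/\rho$. Then $\|A\|_2\le x\rho=o(1)$ and $|A_i|^2\le\rho x^2$. From the output, choose an admissible $\widehat\Gamma$ such that $x\widehat\Gamma$ is nearest in spectral norm to the estimate of $A$. Let $\mathcal E$ be the number of entries in which $\widehat\Gamma$ and $\Gamma$ differ.

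We always have $\mathcal E\le4\pi ph$. On success, $x^2\mathcal E\le h(2\varepsilon)^2$, because the difference has rank at most $h$. This gives $\mathcal E\le\pi ph/4$. Hence $\mathbb E\mathcal E\le0.65\,\pi ph$.

Let $\delta_{ij}$ be the total variation distance between $\mathbb P_A$ and $\mathbb P_{A+xe_{ij}}$ on $\mathcal F$. The two-point testing bound and (C.2) give
$$\mathbb E\mathcal E\ge\sum_{ij}\mathbb E[c_{ij}(1-\delta_{ij})]\ge(1-o(1))\pi ph-2\pi\sum_{ij}\mathbb E\delta_{ij}.$$
By Lemma C.2, Lemma C.3(a) and (C.1), $\delta_{ij}\le\sqrt{2\mathbb E_AV_{ij}}+o(1)$ uniformly. By Lemma C.1, $\sum_{ij}\mathbb E_AV_{ij}\le Cx^2(n+h)B+o(1)$. Comparing the two bounds on $\mathbb E\mathcal E$ and using the Cauchy–Schwarz inequality yields
$$B\ge\frac{c\,ph}{x^2(n+h)}\ge\frac{c\,\rho p}{\varepsilon^2}\cdot\frac{\sqrt{ph}}{n+h}.$$

Take $h$ to be the point of $[h_0,p]$ nearest to $n$. In units of $d/\varepsilon^2$, the cases $h=h_0$, $h=n$ and $h=p$ give $c\rho^2/w$, $c\rho\sqrt r$ and $c\rho r$, respectively. □

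When $n\ge p$, the graphs used here have maximum degree at most $\rho-1$. This also proves the lower bound in Theorem 3.4 for $n\ge p$.

### C.4 Proof of the Lower Bound in Theorem 3.4

It remains to treat $n\le p$. Take $h=p$, so that $\pi p=(\rho-1)/2$, and put
$$x=\frac{40w\varepsilon}{\pi p},\qquad \theta=\frac1{w^3x^2}\min\Big(1,\frac p{n\rho}\Big).$$
We show that $B\ge cp\theta$. This is the asserted bound up to a factor $Cw^5$.

*Step 1: The prior.* Bernstein's polynomial inequality states that $|f'(0)|\le w\sup_{[-1,1]}|f|$ for polynomials of degree at most $w$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[-1,1]$, of total variation norm at most one, such that
$$\int f\,d\omega=f'(0)/w\quad\text{for every polynomial } f \text{ of degree at most } w. \tag{C.3}$$
Its total mass is zero. Hence $\omega=\lambda_1-\lambda_0$ for two probability measures on $[-1,1]$, whose means differ by $1/w$.

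Draw independent fair labels $\gamma_i\in\{0,1\}$ and, independently, the mask $\Gamma$. Set $A_{ij}=x\Gamma_{ij}U_{ij}$, where the $U_{ij}\sim\lambda_{\gamma_i}$ are independent given the labels. The maximum degree is at most $\rho-1$. Also, $\|A\|_2\le x\rho=o(1)$ and $|A_i|^2\le\rho x^2$.

Without the conditioning on admissibility, the two conditional means of a row sum of $A$ differ by $x\pi p/w=40\varepsilon$. Its conditional variance is at most $x^2\pi p=o(\varepsilon^2)$, because $\rho\ge\log^3d$. On success, the estimate $\widehat A$ satisfies $|(\widehat A-A)\mathbf 1|^2\le p\varepsilon^2$, so at most $p/100$ row sums are wrong by more than $10\varepsilon$. Thresholding the row sums therefore recovers the labels with average error probability at most $0.11+o(1)$.

*Step 2: Stopping the protocol.* Fix $i$, and condition on the labels, masks and values of all other rows. Let $\bar\mu^k(t)$ be the conditional mean of $Y_i^k$ given $\mathcal F_t$, computed as if row $i$ of $A$ were zero. Halt the protocol as soon as
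$$\sum_k|\bar\mu^k(t)|^2>\theta .$$
This rule does not depend on row $i$ of $A$. From now on, $\mathcal F$, $\mu^k$, $S_{ij}$ and $V_{ij}$ refer to the stopped protocol, and $\bar\mu^k$ is the final value of $\bar\mu^k(t)$.

Let $\mathcal G$ be the event of Lemma D.2. It depends only on $Z$ and has high probability. Put $v^k=Z^kA_i^{\rm T}$. On $\mathcal G$, we have $|v^k|^2\le C(n+w\rho)\rho x^2\le1$. Lemma C.4 gives
$$\sum_k\mathbb E_A\big[1_{\mathcal G}|\mu_i^k-\bar\mu^k|^2\big]\le CnN\rho x^2 . \tag{C.4}$$
Set $\theta'=nN\rho x^2+n+w$. By (C.1), $w^3\rho x^2\theta'=o(1)$. Since $n\le p$, this implies $\theta'=o(\theta)$.

Markov's inequality and (C.4) bound the halting probability by $2\sum_k\mathbb E|\mu_i^k|^2/\theta+o(1)$. By Jensen's inequality, stopping can only decrease $\mathbb E|\mu_i^k|^2$. Lemma C.1 for the original protocol therefore gives
$$\frac1p\sum_i\mathbb P(\text{the protocol for row } i\text{ is halted})\le\frac{4B}{p\theta}+o(1). \tag{C.5}$$

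*Step 3: Few entries have large influence.* Put $u^k=\bar\mu^k$, except that $u^k=0$ for the last speaker if the protocol was halted. Only that speaker's mean changed at the last step, so $\sum_k|u^k|^2\le\theta$ always. Also,
$$\mathbb E_A\max_k|\mu_i^k|^2\le\mathbb E\max_k|\xi_i^k|^2\le C(n+w).$$
With (C.4), this gives $\sum_k\mathbb E_A[1_{\mathcal G}|\mu_i^k-u^k|^2]\le C\theta'$.

Let $V_j'=x^2\sum_k\langle u^k,Z_j^k\rangle^2$. On $\mathcal G$, every nonempty set $J$ of columns satisfies
$$\sum_{j\in J}(3V'_j-1/w)\le Cx^2\theta(n+w|J|)-|J|/w\le Cx^2\theta n .$$
Choose $J$ to be the set on which the summand is positive. Apart from a term of negligible expectation due to clipping,
$$V_{ij}\le3V_j'+3x^2\sum_k\langle\mu_i^k-u^k,Z_j^k\rangle^2 .$$
On $\mathcal G$ we have $\|Z^k\|_2^2\le Cp$, and off $\mathcal G$ we use $V_{ij}\le m$. Consequently,
$$\pi w\sum_j\mathbb E_A(V_{ij}-1/w)_+\le C\pi wx^2(\theta n+p\theta')+o(1)\le Cw^{-2}+Cw\rho x^2\theta'+o(1)=o(1). \tag{C.6}$$
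This holds uniformly over all $A$ that are supported on an admissible mask and have entries bounded by $x$.

*Step 4: Interpolation.* For $t\in[0,1]$, let $\mathbb P^t$ be the marginal law on $\mathcal F$ when the $U_{ij}$ in row $i$ are drawn from $(1-t)\lambda_0+t\lambda_1$. This law is a polynomial in $t$. Differentiating and using (C.2),
$$\frac{d}{dt}\mathbb P^t=\mathbb E\sum_jc_{ij}\int\mathbb P_{A+uxe_{ij}}\,\omega(du),$$
where the expectation is over row $i$ at parameter $t$. Apply Lemmas C.2 and C.3(b) to each integral, keeping the linear terms together. Since $\sum_jc_{ij}\le\rho$, we obtain
$$\Big\|\frac d{dt}\mathbb P^t\Big\|_1\le\frac1w\mathbb E\,\mathbb E_A\Big|\sum_jc_{ij}S_{ij}\Big|+C\pi w\sum_j\mathbb E\,\mathbb E_A(V_{ij}-1/w)_++C\rho x^2\sqrt{N(n+\rho)}+o(1).$$
The second term is $o(1)$ by (C.6), and the third is $o(1)$ by (C.1).

For the first term, $\sum_jc_{ij}S_{ij}$ is a conditional expectation of $\sum_{k,j}c_{ij}g^k_{ij}$. The $L^2$ norm of the latter is at most $x\sqrt{2N}\cdot2\pi\sqrt p$ plus a negligible term. The first term is thus at most $80\varepsilon\sqrt{2N/p}+o(1)$. This is where we use $N\varepsilon^2\le c_0d$. Integrating over $t$, for small $c_0$ we get ${\rm TV}(\mathbb P^0,\mathbb P^1)\le0.1$.

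Removing the stopping increases this distance by at most the sum of the halting probabilities under the two labels. Averaging over the other rows and over $i$, and using (C.5), every label estimator has average error probability at least
$$0.45-\frac{4B}{p\theta}-o(1).$$
Comparison with Step 1 gives $B\ge p\theta/20$. □

### C.5 Technical Lemmas

**Lemma C.1.** Under every $\mathbb P_A$,
$$\sum_k\mathbb E\|\mu^k\|_{\rm F}^2\le2B,\qquad\sum_k\mathbb E\|(\mu^k)^{\rm T}Z^k\|_{\rm F}^2\le C(n+h)B .$$

*Proof of Lemma C.1.* Suppose that a standard Gaussian vector $\xi$ has conditional mean $\mu$ on an event of probability $q$. Jensen's inequality gives $qe^{|\mu|^2}\le\mathbb Ee^{\langle\mu,\xi\rangle}=e^{|\mu|^2/2}$, so $|\mu|^2\le2\log(1/q)$. Apply this to $(\xi^k)_k$, conditionally on $Z$, and average over transcripts. Their entropy is at most $B\log2$, which proves the first bound. The second follows from Lemma D.2, because its exceptional event contributes a negligible amount by the Cauchy–Schwarz inequality. □

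For $|u|\le1$, let $\mathbb Q_u$ have density $\prod_k(1+ug_{ij}^k)$ relative to $\mathbb P_A$.

**Lemma C.2** (Linearization)**.** Suppose that $\|A\|_2\le1/4$ and $n\|H\|_{\rm F}^2\le c$. The one-machine likelihood ratio $\ell$ of $\mathbb P_{A+H}$ relative to $\mathbb P_A$ satisfies
$$\mathbb E_A\big(\ell-1-\langle H,\xi^{\rm T}Z\rangle\big)^2\le C\big(n^2\|H\|_{\rm F}^4+n\|A^{\rm T}H\|_{\rm F}^2\big).$$
In particular, if $|A_i|^2\le\rho x^2$, then ${\rm TV}(\mathbb P_{A+uxe_{ij}},\mathbb Q_u)\le Cx^2\sqrt{N(n+\rho)}$, up to a negligible term.

*Proof of Lemma C.2.* We have $\ell=e^G/\mathbb Ee^G$, where $G=\langle H,Y^{\rm T}Z-\mathbb EY^{\rm T}Z\rangle$. This is a centered Gaussian quadratic form with variance $\sigma^2\le Cn\|H\|_{\rm F}^2$. Gaussian hypercontractivity gives $\|G\|_{L^q}\le q\sigma$ for $q\ge2$. Therefore
$$\|e^G-1-G\|_{L^2}\le\sum_{j\ge2}\frac{(2j\sigma)^j}{j!}\le C\sigma^2,$$
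and so $\|\ell-1-G\|_{L^2}\le C\sigma^2$. Moreover, $G-\langle H,\xi^{\rm T}Z\rangle=\langle A^{\rm T}H,Z^{\rm T}Z-\mathbb EZ^{\rm T}Z\rangle$ has variance at most $Cn\|A^{\rm T}H\|_{\rm F}^2$. This proves the first claim.

For the second, take $H=uxe_{ij}$. Since $1+ug^k_{ij}\ge1/2$, the one-machine $\chi^2$-divergence is at most $Cx^4n(n+\rho)$ plus a negligible term. Sum the relative entropies over the machines and apply Pinsker's inequality. □

Part (a) of the next lemma is a variant of the distributed data processing inequality of Braverman et al. (2016). Part (b) shows that, after moment matching, an entry whose influence $V_{ij}$ is below $1/w$ matters only through its linear term.

**Lemma C.3** (Transcript Expansion)**.** Write $S=S_{ij}$ and $V=V_{ij}$. Let $\Lambda(u)$ be the density of $\mathbb Q_u$ relative to $\mathbb P_A$ on $\mathcal F$. Then, with expectations under $\mathbb P_A$:

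(a) $\frac12\mathbb E|\Lambda(1)-1|\le\sqrt{2\mathbb EV}$.

(b) For $\omega$ as in (C.3),
$$\mathbb E\Big|\int\Lambda(u)\,\omega(du)-\frac Sw\Big|\le Cw\,\mathbb E(V-1/w)_++C2^{-w}.$$

*Proof of Lemma C.3.* Let $\alpha_k(t)=\mathbb E[g_{ij}^k\mid\mathcal F_t]$. These are martingales that start at zero and are bounded by $1/(2w)$. Only one of them changes at each step. Put $S_t=\sum_k\alpha_k(t)$ and $V_t=\sum_k\alpha_k(t)^2$. By the rectangle property,
$$\Lambda_t(u)=\prod_k(1+u\alpha_k(t))=\mathbb E\Big[\prod_k(1+ug^k_{ij})\,\Big|\,\mathcal F_t\Big].$$
This is a martingale of mean one for every complex $u$, and its final value is $\Lambda(u)$.

(a) The arithmetic–geometric mean inequality gives
$$\sqrt{\Lambda(1)}+\sqrt{\Lambda(-1)}\ge2\prod_k(1-\alpha_k^2)^{1/4}\ge2-V .$$
Since $\mathbb E\sqrt{\Lambda(-1)}\le1$, we get $1-\mathbb E\sqrt{\Lambda(1)}\le\mathbb EV$. The standard comparison between Hellinger and total variation distances proves (a).

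(b) Put $\beta=\mathbb E(V-1/w)_+$. Let $\mathcal H$ be the event that $V_t>2/w$ for some $t$. Let $\tau$ be the first such time, or the final time if there is none. The process $(V_t-1/w)_+$ is a submartingale, so Doob's inequality gives $\mathbb P(\mathcal H)\le w\beta$. Since only one $\alpha_k$ changes at a time, $V_\tau\le3/w$.

For real $|u|\le w$, the inequalities $y-y^2\le\log(1+y)\le y$ on $[-1/2,1/2]$ give
$$e^{uS_t-u^2V_t}\le\Lambda_t(u)\le e^{uS_t}.$$
Taking $u=\pm w$ at time $\tau$, we find $\mathbb Ee^{w|S_\tau|}\le2e^{3w}$.

Off $\mathcal H$, we have $|\Lambda(z)|\le e^{2|S|+2V}\le Ce^{2|S_\tau|}$ for complex $|z|\le2$. By Cauchy's estimates, $\Lambda$ differs on $[-1,1]$ from its Taylor polynomial of degree $w$ by at most $C2^{-w}e^{2|S_\tau|}$. Since $\Lambda'(0)=S$, (C.3) shows that the complement of $\mathcal H$ contributes at most $C2^{-w}$.

On $\mathcal H$, optional stopping and Hölder's inequality give, for $|u|\le1$,
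$$\mathbb E[\Lambda(u)1_{\mathcal H}]\le\mathbb E[e^{|S_\tau|}1_{\mathcal H}]\le C\,\mathbb P(\mathcal H)^{1-1/w}\le C(w\beta+e^{-w}).$$
The same bound holds for $\mathbb E[|S_\tau|1_{\mathcal H}]$. Finally, martingale increments are orthogonal and only one $\alpha_k$ changes at a time, so
$$\mathbb E[(S-S_\tau)^21_{\mathcal H}]=\mathbb E[(V-V_\tau)1_{\mathcal H}]\le\beta .$$
Hence $\mathbb E[|S-S_\tau|1_{\mathcal H}]\le\sqrt w\,\beta$. Adding these bounds proves (b). □

**Lemma C.4.** In Step 2 of Appendix C.4, if $|v^k|\le1$, then
$$\mathbb E_A\big[|\mu^k_i-\bar\mu^k|^2\mid Z\big]\le Cn|v^k|^2 .$$

*Proof of Lemma C.4.* Condition on $Z$, and write $y=Y_i^k$ and $v=v^k$. Let $\mathbb P'$ agree with $\mathbb P_A$, except that $y$ has mean zero at this one machine. Then $d\mathbb P_A/d\mathbb P'=\ell=e^{\langle y,v\rangle-|v|^2/2}$. The rectangle property gives $\mathbb E'[y\mid\mathcal F]=\bar\mu^k$. By Bayes' formula,
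$$\mu_i^k+v-\bar\mu^k=\frac{\mathbb E'[(y-\bar\mu^k)(\ell-1)\mid\mathcal F]}{\mathbb E'[\ell\mid\mathcal F]} .$$
Changing measure and using the conditional Cauchy–Schwarz inequality,
$$\mathbb E_A|\mu_i^k+v-\bar\mu^k|^2\le\mathbb E'\big[|y-\bar\mu^k|^2(\ell-1)^2/\ell\big]\le Cn|v|^2 .$$
The last step uses $\mathbb E'|y-\bar\mu^k|^4\le Cn^2$ and $\mathbb E'[(\ell-1)^4/\ell^2]\le C|v|^4$ for $|v|\le1$. The triangle inequality completes the proof. □

## D Concentration Inequalities

The first lemma is Bernstein's inequality for products of Gaussian variables (Vershynin, 2010).

**Lemma D.1.** Let $\widehat\Sigma$ be the sample covariance of $N'$ draws from $\mathcal N(0,\Sigma)$, where $\|\Sigma\|_2\le\kappa$. For fixed vectors $u,v$ and $0<t\le1$,
$$\mathbb P\big(|u^{\rm T}(\widehat\Sigma-\Sigma)v|>t|u||v|\big)\le2e^{-cN't^2}.$$

**Lemma D.2.** In the setting of Appendix C.1, with high probability, every machine $k$ and every nonempty column set $J$ satisfy
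$$\|Z^k\|_2^2\le C(n+h),\qquad\|Z^k_J\|_2^2\le C(n+w|J|).$$

*Proof of Lemma D.2.* An $n\times j$ standard Gaussian matrix has norm above $\sqrt n+\sqrt j+t$ with probability at most $2e^{-t^2/2}$ (Vershynin, 2010). The rows of $Z^k_J$ have covariance at most $2I$. Take $t^2=w$ for the first bound and $t^2=w|J|$ for the second. There are at most $d^{a_0}$ machines and at most $d^j$ sets of size $j$, so a union bound applies. □

**Lemma D.3** (Matrix Bernstein; Tropp, 2012)**.** Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|_2\le b$ and $\|\sum_i\mathbb EX_i^2\|_2\le v$. Then
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|_2\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

**Lemma D.4** (Row Sampling)**.** Let $F$ have at most $d$ columns and rows of norm at most $\eta$. Form $J$ by keeping each row independently with probability $q$. With high probability,
$$\pm\big(F_J^{\rm T}F_J-qF^{\rm T}F\big)\preceq\tfrac12\big(qF^{\rm T}F+w\eta^2I\big).$$

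*Proof of Lemma D.4.* Conjugate the centered sum by $(qF^{\rm T}F+w\eta^2I)^{-1/2}$. Lemma D.3 then applies with $b=v=1/w$ and $t=1/2$. □
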